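# POLAR: Asynchronous Decentralized Learning Faster than a Rumor Spreads

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous decentralized training is commonly modeled by independent Poisson clocks for gradients and pairwise communications. In this model, the bias term of A²CiD² is proportional to $1+\chi$, where $\chi$ is a spectral constant of the network. Methods that collect all $n$ gradients at every step pay at least the time $D$ that a rumor needs to reach everyone. We show that neither quantity is a barrier. We replace $1+\chi$ by a *polling constant* $\chi_\star$, which is always $\tilde{\mathcal O}(n^{-1/2}+\min\{\chi,D\})$ and can be $\sqrt n$ times smaller than both $\chi$ and $D$. The non-convex guarantee holds under the assumptions of A²CiD² and has linear speedup in the noise. Its bias term is optimal up to logarithms, among all randomized algorithms, on every vertex-transitive network and every communication-limited tree. With strong convexity and exact gradients, we improve the accelerated rate of DADAO by a factor of up to $n^{1/4}$.

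## 1 Introduction

Decentralized asynchronous methods let each worker compute and communicate without waiting for the others. Nabli, Belilovsky and Oyallon [1] analyzed such a method, A²CiD², when gradients and communications occur at Poisson times. Suppose the local functions are $L$-smooth, with initial gap $\Delta$, noise $\sigma^2$ and heterogeneity $\zeta^2$. Their main result gives $\mathbb E\|\nabla f\|^2\le\epsilon$ after time
$$\mathcal O\left(\Big(1+\chi+\frac{\sigma^2+(1+\chi)\zeta^2}{\epsilon}\Big)\frac{L\Delta}{\epsilon}\right).\tag{1}$$
The part $(1+\chi)L\Delta/\epsilon$ is called the bias term.

Faster averaging can at best bring $\chi$ down to about the rumor spreading time $D$. However, an optimization step does not need an accurate average. Since every local function is smooth, a few answers suffice to estimate how the gradient has changed over a short period. With Poisson clocks, a few workers may answer long before a typical one does. We turn this observation into an algorithm, POLAR (**PO**lling at **LA**yered **R**esolutions).

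The contributions are the following. **(1)** We define a network constant $\chi_\star$ through a mean estimation problem and bound it explicitly. **(2)** We replace $1+\chi$ by $\chi_\star$ in the non-convex bias term, and divide the leading noise term by $n$. **(3)** We deduce an accelerated strongly convex rate. **(4)** We prove matching non-convex lower bounds on two classes of networks, which include the ring, complete, exponential and star topologies considered in [1].

Sec. 3.1 gives the model, Sec. 3.2 the algorithm and Sec. 3.4 the results. Proofs are in the appendix.

## 2 Related Work

**Asynchronous gossip.** Randomized gossip [4] was accelerated in continuous time by Even et al. [2]. A²CiD² [1] and DADAO [3] build on that acceleration and are the closest works to this one. AGRAF SGD [5] treats more general asynchrony. Mosk-Aoyama and Shah [6] related the computation of sums to rumor spreading.

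**Optimal decentralized rates.** Matching bounds are known for synchronous rounds [7, 8], worst-case delays [9] and bandwidth constraints [10]. With heterogeneous data, each step costs a crossing of the network or of its bottleneck. Those lower bounds do not apply here, because our clocks are random and independent of the functions.

**Variance reduction.** Estimating gradient differences from a sample is the idea of SARAH and SPIDER [11, 12]. It has been used in decentralized methods that choose which workers compute [13]. Binary-tree versions appear in private optimization [14]. Here the network decides who answers and when, and the answers may be strongly correlated. We measure their value by the worst-case risk of Chen, Valiant and Valiant [15]. The strongly convex result uses the Catalyst reduction [16].

**Lower bounds.** Our hard function adapts the chain and soft projection of Carmon et al. [17]. Finite-sum lower bounds of order $\sqrt n$ are known under mean-square smoothness [12, 18]. We also recall a recent preprint that treats individual smoothness by spreading a weak signal over all components ("dense weak hiding"), though we cannot give a verified reference. We claim no novelty for that idea, or for Prop. 3.8(a) by itself. The exponential radii in Appendix D.3 follow Miller, Peng and Xu [19].

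**Notations:** $[n]=\{1,\dots,n\}$, $\pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\kappa=L/\mu$. The letters $c,C$ denote positive absolute constants. $\tilde{\mathcal O}$ hides polylogarithmic factors in the problem parameters and $1/\epsilon$.

*Table 1: Bias terms of the time to precision $\epsilon$, without logarithms. Here $\chi_0=1+\min\{\chi,D\}$, and always $\chi_\star=\tilde{\mathcal O}(\chi_0)$.*

| Method | Strongly convex | Non-convex |
|---|---|---|
| A²CiD² [1] | $(1+\chi)\kappa$ | $(1+\chi)L\Delta/\epsilon$ |
| DADAO [3] | $(1+\chi)\sqrt\kappa$ | – |
| Full average at every step | $\chi_0\sqrt\kappa$ | $\chi_0L\Delta/\epsilon$ |
| **POLAR** | $\chi_0+\sqrt{\chi_\star\chi_0\kappa}$ | $\chi_0+\chi_\star L\Delta/\epsilon$ |

## 3 Method

### 3.1 Model of the network

There are $n\ge2$ workers, who minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$. At each *tick* of its gradient clock, worker $i$ obtains one independent unbiased gradient $\nabla F_i(x,\xi)$ at a point of its choice. When an edge $(i,j)\in\mathcal E$ *fires*, its endpoints exchange messages. Ticks have rate $1$ and firings have rates $\lambda^{ij}$. Workers know the rates and share the time. As in [1], set
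$$\Lambda=\sum_{(i,j)\in\mathcal E}\lambda^{ij}(e_i-e_j)(e_i-e_j)^{\mathsf T},\quad \chi_1=\|\Lambda^+\|,\quad \chi_2=\tfrac12\max_{(i,j)\in\mathcal E}\|e_i-e_j\|^2_{\Lambda^+},\quad\chi=\sqrt{\chi_1\chi_2}.$$

A *path* is a walk whose edges fire at strictly increasing times. Worker $j$ *hears from* $i$ during an interval if $i=j$ or a path leads from $i$ to $j$ in that interval. Let $B_t(F)$ be the set of workers that hear from some member of $F$ during $[0,t]$. By time reversal, the set from which $i$ hears during $[0,t]$ has the law of $B_t(i)$. Define
$$D=\min\{t:\ \mathbb P(B_t(i)=[n])\ge\tfrac12\text{ for all }i\},\qquad\chi_0=1+\min\{\chi,D\}.$$

**Definition 3.1 (Poll).** A root worker $o$ holds a request, either a pair $(x,x')$ or a point $x$. A poll of *scale* $t$ has three phases of length $t$.

1. The request spreads from $o$ and reaches a set $B$.
2. Let $W$ be the set of workers that tick $k_i\ge2$ times in this phase. Each $i\in B\cap W$ averages $\lfloor k_i/2\rfloor$ gradients at each requested point. This gives an unbiased *answer* $\hat a_i$ for $a_i=\nabla f_i(x)-\nabla f_i(x')$, or for $a_i=\nabla f_i(x)$.
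3. Answers travel back. Let $B'$ be the set from which $o$ hears in this phase.

The respondents are $R=B\cap W\cap B'$. A *weighting* is a random vector $\nu\in\mathbb R^n$ supported on $R$ and determined by $W$ and the firings. The result of the poll is $\sum_i\nu_i\hat a_i$.

**Definition 3.2 (Polling constant).** The risk of a weighting is
$$\mathcal R(\nu)=\sup_{\max_i\|a_i\|\le1}\mathbb E\Big\|\sum_i\big(\nu_i-\tfrac1n\big)a_i\Big\|^2,$$
where the $a_i$ are deterministic vectors of any Euclidean space. Let $V_o(t)$ be the infimum of the risk at scale $t$, and set
$$\chi_\star=\min_o\ \sup_{t>0}\ t\sqrt{V_o(t)}.$$

The zero weighting has risk $1$. By Jensen's inequality, replacing $\nu$ by $\mathbb E[\nu\mid R]$ does not increase the risk. The root can therefore attain the risk of any weighting if workers forward all the labeled answers they hold. Prop. 3.6 gives weightings that need only short messages.

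### 3.2 Training dynamic

Fix a root and a number $\bar\chi$ such that every scale $t$ has a weighting of risk at most $(\bar\chi/t)^2$. For the best root, $\bar\chi=2\chi_\star$ is admissible. Given parameters $s\ge0$ and $Z\ge1$, set
$$H=\chi_0\ln(nZ),\qquad\tau_0=\min\{\bar\chi+(\bar\chi s)^{2/3},\,H\}+\frac{s^2}n,\qquad J=\max\{0,\lceil\log_2(H/\tau_0)\rceil\},$$
$$K=J+1,\qquad\tau=2^{10}K^2\tau_0,\qquad\gamma=\frac1{8KL}.$$

Each tick and firing is assigned to a uniformly random *layer* $\ell\in\{0,\dots,J\}$. Every layer thus sees a copy of the network slowed by a factor $K$. In this slowed time, *date* $m$ means time $3\tau m$. Layer $\ell$ runs consecutive polls of scale $2^\ell\tau$, each lasting $2^\ell$ dates.

**Algorithm 1 (POLAR, $N$ steps).** Start at date $-2^J$, with $x_m=x_0$ for $m\le0$.

- **Layer $J$.** At each date $m$ divisible by $2^J$, poll the point $x_m$, using the weighting of (7) below.
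- **Layer $\ell<J$.** At each date $m>0$ divisible by $2^\ell$, poll the pair $(x_m,x_{m-2^\ell})$ with the given weighting of scale $t=2^\ell\tau$. Workers with $\mathbb E(\nu_i-\frac1n)^2>\bar\chi^2/(n\tau t)$ answer zero. For $m\le0$, the result is defined to be zero.
- **Root.** At date $k+1$, for $0\le k<N$, put $m_\ell=2^\ell(\lfloor(k+1)/2^\ell\rfloor-1)$. Then $m_0=k$ and $m_\ell-m_{\ell+1}\in\{2^\ell,2^{\ell+1}\}$. Hence
$$\nabla f(x_k)=\nabla f(x_{m_J})+\sum_{\ell<J}\big[\nabla f(x_{m_\ell})-\nabla f(x_{m_{\ell+1}})\big].\tag{2}$$
One completed poll estimates the first term, and one or two completed polls of layer $\ell$ estimate the $\ell$-th bracket. Let $g_k$ be the sum of their results, and set $x_{k+1}=x_k-\gamma g_k$.

Return $\hat x$ drawn uniformly from $x_0,\dots,x_{N-1}$. The real running time is $3K\tau(N+2^J)$.

### 3.3 Informal explanation through the star

Consider a star whose edges have rate $\lambda\le n^{-1/2}$. Both $\chi$ and $D$ are at least of order $1/\lambda$. For $1\le t\le1/\lambda$, about $n(\lambda t)^2$ leaves answer a poll, so its relative error is about $1/(\lambda t\sqrt n)$.

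The quantity polled at scale $t$ is the change of the gradient over a period $t$, which is proportional to $t$. The product, $1/(\lambda\sqrt n)$, is the same at every scale. The root can therefore take about $\sqrt n$ steps, up to logarithms, while a typical leaf communicates once.

### 3.4 Theoretical analysis of POLAR

The assumptions are those of [1].

**Assumption 3.3 (Poisson network).** The clocks are independent Poisson processes, the graph is connected, and the functions do not depend on the clocks.

**Assumption 3.4 (Strongly convex setting).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex. At the minimizer, $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$. For all $x$, $\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 3.5 (Non-convex setting).** Every $f_i$ is $L$-smooth, $f(x_0)-\inf f\le\Delta$, and for all $x$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2+P\|\nabla f(x)\|^2,$$
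$$\frac1n\sum_i\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2+\frac Mn\sum_i\|\nabla f_i(x)\|^2.$$

**Proposition 3.6 (Size of the polling constant).** Under Assumption 3.3:

1. $\frac1{2\sqrt n}\le\chi_\star\le C(n^{-1/2}+D)$.
2. $\chi_\star\le C(n^{-1/2}+\chi\log n)$.
3. If $o$ is adjacent to every other worker, then $\chi_\star\le C(n^{-1/2}+\sqrt h+h)$, where $h=\frac1n\big(\sum_{i\ne o}(\lambda^{oi})^{-2}\big)^{1/2}$.

The weightings for items 2 and 3 use at most two vectors of $\mathbb R^d$ per message.

**Proposition 3.7 (Convergence guarantees).** Let Assumption 3.3 hold, and write
$$\tau_\epsilon=\min\{\chi_\star+(\chi_\star s)^{2/3},\ \chi_0\}+\frac{s^2}n.$$

- **(Strong convexity.)** Under Assumption 3.4, let $s^2=\sigma^2/(\mu^2\epsilon)$. An accelerated outer loop around Algorithm 1 gives $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ in time
$$\tilde{\mathcal O}\Big(\chi_0+\sqrt{\kappa\,\tau_\epsilon(\tau_\epsilon+\chi_0)}\Big).$$
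- **(Non-convexity.)** Under Assumption 3.5, let $\epsilon\le2L\Delta$ and $s^2=(\sigma^2+M\zeta^2)/\epsilon+M(1+P)$. Algorithm 1 gives $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ in time
$$\tilde{\mathcal O}\Big(\chi_0+\tau_\epsilon\frac{L\Delta}\epsilon\Big).$$

Both results hold with two vectors per message if $\chi_0$ is replaced by $1+\chi$, and $\chi_\star$ by the bound in item 2 or 3 of Prop. 3.6.

For $M=0$, after a start-up time $\tilde{\mathcal O}(\chi_0)$, the non-convex result implies
$$\mathbb E\|\nabla f(\hat x)\|^2=\tilde{\mathcal O}\left(\frac{\chi_\star L\Delta}T+\sqrt{\sigma\chi_\star}\Big(\frac{L\Delta}T\Big)^{3/4}+\sqrt{\frac{L\Delta\sigma^2}{nT}}\right).\tag{3}$$
Here $\zeta$ and $P$ enter only through logarithms. Since $\tau_\epsilon\le\chi_0+s^2/n$, the time in Prop. 3.7 is never worse than (1), up to logarithms.

For the lower bound, an *algorithm* may choose each query from shared randomness, the clocks, and all earlier gradients that could have reached the querying worker along paths. Messages are unlimited. The output may use every gradient computed anywhere by time $T$.

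**Proposition 3.8 (Lower bounds).** Let Assumption 3.3 hold and $L\Delta/\epsilon\ge Cn^2$. Take:

- **(a)** $\underline\chi=n^{-1/2}$ on any network;
- **(b)** $\underline\chi=(n^{-1/2}+D)/\log^C(2n)$ if the rates are invariant under a transitive group of permutations of the workers;
- **(c)** $\underline\chi=\chi_\star/\log(2n)$ on any tree, with arbitrary rates, for which $\chi_\star\ge C\log(2n)$.

For every algorithm and every $T\le c\,\underline\chi L\Delta/\epsilon$, some instance of Assumption 3.5 has $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$. The instance has large dimension, $\sigma=M=P=0$ and $\zeta^2\le Cn^2L\Delta$.

In cases (b) and (c), the bias term $\chi_\star L\Delta/\epsilon$ is thus optimal up to logarithms.

### 3.5 Interpretation and comparison on standard graphs

*Table 2: Factor multiplying $L\Delta/\epsilon$ when each edge has rate $\lambda$, without logarithms. The POLAR entries use two vectors per message.*

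| Network | A²CiD², or full averaging | POLAR | Proved optimal |
|---|---|---|---|
| Ring | $1+n/\lambda$ | $n^{-1/2}+n/\lambda$ | yes |
| Complete | $1+1/(n\lambda)$ | $n^{-1/2}+1/(n\lambda)$ | yes |
| Star, $\lambda\le c/(\sqrt n\log n)$ | $1/\lambda$ | $1/(\lambda\sqrt n)$ | yes |
| Star, $\lambda=1$ | $1$ | $n^{-1/4}$ | no |

On the star, Lemma A.2(a) at $t=1/\lambda$ gives $\chi_\star\ge c/(\lambda\sqrt n)$, so Prop. 3.8(c) applies to the third row.

In [1], the star needs order $n$ communications per unit time to make the bias factor constant. POLAR needs order $\sqrt n$, up to logarithms. By Prop. 3.8(b), no polynomial gain over $D$ is possible on a vertex-transitive network.

## 4 Conclusion

The bias term of asynchronous decentralized learning can be polynomially smaller than the time needed to average. The polling constant bounds it on every Poisson network. It determines it, up to logarithms, on vertex-transitive networks and communication-limited trees.

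POLAR differs from the A²CiD² dynamic: it has a root, and its most general form uses long messages. Its gain relies on the randomness of the waiting times. We have not proved optimality on arbitrary networks, nor for the middle term of (3). In the strongly convex case the gain concerns the bias term, while the leading noise term $\sqrt\kappa\,\sigma^2/(n\mu^2\epsilon)$ carries an extra factor $\sqrt\kappa$.

# Appendix

## A Technical Preliminaries

The communication part of A²CiD² is the following dynamic, where $M^{ij}$ counts firings and $\eta=1/(2\chi)$:
$$dx^i=\eta(\tilde x^i-x^i)dt-\tfrac12\sum_j(x^i-x^j)dM^{ij},\qquad d\tilde x^i=\eta(x^i-\tilde x^i)dt-\eta\chi_1\sum_j(x^i-x^j)dM^{ij}.\tag{4}$$

**Lemma A.1 (Accelerated gossip [2]).** If $\tilde x_0=x_0$, then (4) preserves the mean of $x$, and $\mathbb E\|\pi x_t\|^2\le2e^{-\eta t}\|x_0\|^2$. Moreover, $\mathbb P(i\notin B_t(o))\le2n^2e^{-\eta t}$.

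*Proof.* The means of $x$ and $\tilde x$ start equal and are unchanged by firings, so they stay constant. Let $\phi=\|\pi x\|^2+\chi_1^{-1}\|\tilde x\|^2_{\Lambda^+}$. The drifts of its two terms are at most
$$2\eta\langle\pi x,\tilde x\rangle-2\eta\|\pi x\|^2-\tfrac12\|x\|_\Lambda^2\qquad\text{and}\qquad\tfrac{2\eta}{\chi_1}\langle x-\tilde x,\tilde x\rangle_{\Lambda^+}-2\eta\langle\pi x,\tilde x\rangle+\tfrac12\|x\|^2_\Lambda .$$
Since $2\langle x-\tilde x,\tilde x\rangle_{\Lambda^+}\le\chi_1\|\pi x\|^2-\|\tilde x\|^2_{\Lambda^+}$, their sum is at most $-\eta\phi$. Also $\phi_0\le2\|x_0\|^2$.

For the last claim, start from $x_0=e_o$. If $i\notin B_t(o)$, then $x^i_t=0$, so $\|\pi x_t\|^2\ge n^{-2}$. Apply Markov's inequality. ∎

**Lemma A.2 (Error of a poll).** Let $\nu$ be a weighting of scale $t$.

(a) $n^{-2}\sum_i\mathbb P(i\notin R)\le\sum_i\mathbb E(\nu_i-\frac1n)^2\le\mathcal R(\nu)$.

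(b) Suppose $\max_i\mathbb E\nu_i^2\le w$, and let $\varsigma^2(x)$ be the oracle variance at $x$ averaged over workers. Then
$$\mathbb E\Big\|\sum_i\nu_i\hat a_i-\frac1n\sum_ia_i\Big\|^2\le\mathcal R(\nu)\max_i\|a_i\|^2+\frac{4nw}t\sum_{x\text{ requested}}\varsigma^2(x).$$

*Proof.* For (a), take orthonormal $a_i$ and use $\nu_i=0$ off $R$.

For (b), the errors $\hat a_i-a_i$ are centered and independent given the clocks, so cross terms vanish. Given $W$ and the firings, $k_i$ for $i\in W$ is Poisson with mean $t$, conditioned to be at least $2$. Finally,
$$\mathbb E\big[\lfloor k_i/2\rfloor^{-1}\mid k_i\ge2\big]\le4\,\mathbb E\big[(k_i+1)^{-1}\mid k_i\ge2\big]\le4\,\mathbb E(k_i+1)^{-1}\le4/t.\qquad∎$$

## B Proof of Proposition 3.6

Let $q=\mathbb P(i\in W)=1-(1+t)e^{-t}$. Then $(1-q)/q=(1+t)/(e^t-1-t)\le6/t^2$. Lemma A.2(a) gives $V_o(1)\ge2/(en)$, which proves the lower bound in item 1.

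**Flooding weighting.** Take $\nu_i=\mathbf 1_{i\in W}/(nq)$ if $B=B'=[n]$, and $\nu=0$ otherwise. Restarting the rumor every $D$ time units shows $\mathbb P(B\ne[n])\le2^{-\lfloor t/D\rfloor}$, and likewise for $B'$. Hence
$$\mathcal R(\nu)\le\frac{1-q}{nq}+4\cdot2^{-t/D}.\tag{5}$$
So $t^2\mathcal R(\nu)\le C(1/n+D^2)$, which completes item 1.

**Gossip weighting.** In phase 3, run (4) from $x^i_0=\tilde x_0^i=\mathbf 1_{i\in B\cap W}\hat a_i/q$, and return $x^o_t$. By linearity this is a weighting. For $\|a_i\|\le1$, its error has three parts:

- sampling by $W$, with second moment at most $(1-q)/(nq)$;
- the missing workers $W\setminus B$, with second moment at most $\mathbb E|W\setminus B|/(nq^2)\le2n^2e^{-\eta t}/q$;
- imperfect averaging, with second moment at most $2ne^{-\eta t}/q$.

The last two bounds use Lemma A.1. Thus
$$\mathcal R(\nu)\le\frac{3(1-q)}{nq}+\frac{12n^2}qe^{-t/(2\chi)}.\tag{6}$$
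For $t\ge12\chi\ln n$, this gives $t^2\mathcal R(\nu)\le\frac{18}n+\frac{12}n(t^2+6)e^{-t/(4\chi)}\le C(1+\chi^2)/n$. For smaller $t$, use $\nu=0$. This proves item 2.

**Direct weighting.** Use only the edges at $o$. Let $E_i$ be the event that $i\in W$ and that $(o,i)$ fires in both phases 1 and 3. For $i=o$, require only $o\in W$. These events are independent. Take $\nu_i=\mathbf 1_{E_i}/(n\mathbb P(E_i))$. Since $(1-e^{-y})^{-2}\le1+5/y^2$,
$$\mathcal R(\nu)\le\frac1{n^2}\sum_i\Big(\frac1{\mathbb P(E_i)}-1\Big)\le\frac6{nt^2}+\frac{5h^2}{t^2}+\frac{30h^2}{t^4}.$$
Use this for $t\ge\sqrt h$, and $\nu=0$ otherwise. This proves item 3. In the last two constructions, a message holds either the request or a single vector. ∎

For $t\ge3$ we have $1-q\le e^{-t/2}$ and $q\ge\frac12$. Choosing (5) if $D\le\chi$, and (6) otherwise, gives a weighting with
$$\mathcal R(\nu)\le30n^2e^{-t/(2\chi_0)}.\tag{7}$$
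The gossip weighting always satisfies (7) with $1+\chi$ in place of $\chi_0$.

## C Proof of the main result

### C.1 One run of Algorithm 1

**Lemma C.1.** Let each $f_i$ be $L$-smooth and $f(x_0)-\inf f\le\Delta$. Put $Q(x)=\epsilon+\|\nabla f(x)\|^2$, and suppose that for all $x$,
$$\varsigma^2(x)\le s^2Q(x),\qquad\frac1n\sum_i\|\nabla f_i(x)\|^2\le ZQ(x).\tag{8}$$
Then Algorithm 1 runs in time $\mathcal O(K^3(\tau_0N+H))$, and
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{20KL\Delta}N+\frac\epsilon4.$$

*Proof.* The running time follows from $2^J\tau_0\le\tau_0+2H$. Put $b=\tau_0/\tau=2^{-10}K^{-2}$. A request is determined before the clocks and samples of its poll, so Lemma A.2 applies conditionally on the past. All second moments below are finite, by induction.

*Layers $\ell<J$.* These exist only if $\tau_0<H$, in which case $\tau_0=\bar\chi+(\bar\chi s)^{2/3}+s^2/n$. Let $t=2^\ell\tau$. By Lemma A.2(a), at most $n\tau/t$ workers are told to answer zero.

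Apply the original weighting to the vectors $a_i$ with those entries set to zero. This shows that the modified weighting has risk at most $(\bar\chi/t+\tau/t)^2\le4\cdot4^{-\ell}$. It admits $w=2/n^2+2\bar\chi^2/(n\tau t)$, so
$$\frac{4nw}t\,s^2\le\frac8{2^\ell}\Big(\frac{s^2}{n\tau}+\frac{\bar\chi^2s^2}{\tau^3}\Big)\le\frac{16b}{2^\ell}.$$
Smoothness gives $\|a_i\|^2\le2^\ell L^2\gamma^2\sum_{m-2^\ell\le j<m}\|g_j\|^2$. The poll launched at date $m$ therefore has conditional squared error at most
$$2^{-\ell}\Big[4L^2\gamma^2\sum_{m-2^\ell\le j<m}\|g_j\|^2+16b\big(Q(x_m)+Q(x_{m-2^\ell})\big)\Big].\tag{9}$$

*Layer $J$.* Its scale is at least $2^{10}K^2H$. By (7), its risk is at most $r=30n^2(nZ)^{-512K^2}$. In particular $r\le n^{-2}$, so we may take $w=4/n^2$, and $nZr\le16b\,2^{-J}$. By (8), $\|a_i\|^2\le nZQ(x_m)$. The conditional squared error is thus at most
$$\Big(nZr+\frac{16s^2}{n2^J\tau}\Big)Q(x_m)\le2^{-J}\,32b\,Q(x_m).\tag{10}$$

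*Summation.* Let $\mathsf F$, $\mathsf G$ and $\mathsf E$ be the sums over $0\le k<N$ of $\mathbb E\|\nabla f(x_k)\|^2$, $\mathbb E\|g_k\|^2$ and $\mathbb E\|g_k-\nabla f(x_k)\|^2$.

By (2), the error of $g_k$ is a sum of at most $2K$ poll errors. A poll of layer $\ell<J$ is used in at most $2^{\ell+1}$ steps, and a poll of layer $J$ in at most $2^J$ steps. Within a layer, the ranges of $j$ in (9) are disjoint, and each $x_k$ occurs in at most two requests. So (9) and (10) give
$$\mathsf E\le2K^2\big[8L^2\gamma^2\mathsf G+64b(N\epsilon+\mathsf F)\big]=\tfrac14\mathsf G+\tfrac18(N\epsilon+\mathsf F).$$
By smoothness,
$$f(x_{k+1})\le f(x_k)-\tfrac\gamma2\|\nabla f(x_k)\|^2-\tfrac\gamma2(1-L\gamma)\|g_k\|^2+\tfrac\gamma2\|g_k-\nabla f(x_k)\|^2.$$
Summing yields $\mathsf F+\frac78\mathsf G\le16KL\Delta+\mathsf E$. Hence $\frac78\mathsf F\le16KL\Delta+N\epsilon/8$. ∎

Since $\bar\chi\ge1/(2\sqrt n)$, we have $K=\mathcal O(\log(2+nH))$. With $\bar\chi=2\chi_\star$, we also have $\tau_0=\tilde{\mathcal O}(\tau_\epsilon)$.

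### C.2 Non-convex case

Assumption 3.5 gives (8) with the stated $s$ and $Z=1+P+\zeta^2/\epsilon$. Apply Lemma C.1 with $N=\lceil40KL\Delta/\epsilon\rceil$. The error is at most $\epsilon$, and the time is $\mathcal O(K^4\tau_0L\Delta/\epsilon+K^3H)$. ∎

### C.3 Strongly convex case

Translate so that $x^*=0$. Let $\beta$ be the point of $[\mu,L]$ closest to $L\tau_0/H$. Define $\psi_y(x)=f(x)+\frac\beta2\|x-y\|^2$, with minimizer $p(y)$.

The Moreau envelope $\varphi(y)=\min\psi_y-f(0)$ is $\beta$-smooth and $\mu'$-strongly convex, where $\mu'=\mu/2$. It has minimum $\varphi(0)=0$ and gradient $\beta(y-p(y))$.

*Inner problem.* Put $\epsilon_y=\mu^2(\epsilon+\|y\|^2)/128$. Since $\|p(y)\|\le\|y\|$, every $x$ satisfies $\|x\|\le\|\nabla\psi_y(x)\|/\beta+\|y\|$. The gradients of the local functions $f_i+\frac\beta2\|\cdot-y\|^2$ therefore have mean square at most
$$\|\nabla\psi_y(x)\|^2+2\zeta^2+2L^2\|x\|^2\le(1+4\kappa^2)\|\nabla\psi_y(x)\|^2+2\zeta^2+4L^2\|y\|^2.$$
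So these $2L$-smooth functions satisfy (8) at precision $\epsilon_y$, with parameters $128s^2$ and $Z=512\kappa^2+256\zeta^2/(\mu^2\epsilon)$. These parameters do not depend on $y$.

Take $N=\lceil40KL/\beta\rceil$. As $\psi_y(x)-\min\psi_y\le\|\nabla\psi_y(x)\|^2/(2\beta)$, one run started at $x$ gives
$$\mathbb E\|\nabla\psi_y(\hat x)\|^2\le\tfrac12\|\nabla\psi_y(x)\|^2+\epsilon_y/4.$$
Start at $y$, where $\|\nabla\psi_y(y)\|^2\le128\kappa^2\epsilon_y$. After $\lceil\log_2(256\kappa^2)\rceil$ runs we obtain $x^+$ with $\mathbb E\|\nabla\psi_y(x^+)\|^2\le\epsilon_y$. Set $g=\beta(y-x^+)$ and $e=g-\nabla\varphi(y)$. Strong convexity of $\psi_y$ gives $\mathbb E\|e\|^2\le\epsilon_y$.

*Outer loop.* Let $\theta=\sqrt{\mu'/(2\beta)}\le\frac12$. Starting from $x=z=x_0$, iterate
$$y=\frac{x+\theta z}{1+\theta},\qquad w=(1-\theta)z+\theta y,\qquad x^+=y-\frac g\beta,\qquad z^+=w-\frac\theta{\mu'}g.$$
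Let $\Phi=\varphi(x)+\frac{\mu'}2\|z\|^2$ and $G=\nabla\varphi(y)$. Note that $\theta w=\theta y+(1-\theta)(y-x)$. Smoothness and strong convexity give
$$\varphi(x^+)\le\varphi(y)+\frac{\|e\|^2-\|G\|^2}{2\beta},$$
$$\tfrac{\mu'}2\|z^+\|^2\le\tfrac{\mu'}2\big((1-\theta)\|z\|^2+\theta\|y\|^2\big)-\theta\langle G+e,w\rangle+\frac{\|G\|^2+\|e\|^2}{2\beta},$$
$$-\theta\langle G,w\rangle\le-\theta\big(\varphi(y)+\tfrac{\mu'}2\|y\|^2\big)+(1-\theta)\big(\varphi(x)-\varphi(y)\big).$$
Both $y$ and $w$ are convex combinations of $x$ and $z$, so their squared norms are at most $2\Phi/\mu'$. Adding the three lines and using Young's inequality,
$$\Phi^+\le(1-\theta)\Phi+\frac{\|e\|^2}\beta-\theta\langle e,w\rangle\le\Big(1-\frac\theta2\Big)\Phi+\frac{2\theta}{\mu'}\|e\|^2.$$
Therefore $\mathbb E\Phi^+\le(1-\theta/4)\mathbb E\Phi+\theta\mu'\epsilon/16$. After $\mathcal O(\sqrt{\beta/\mu}\,\log(2+\kappa\|x_0\|^2/\epsilon))$ iterations, $\mathbb E\|z\|^2\le\epsilon$.

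The total time is $\tilde{\mathcal O}(\sqrt{\beta/\mu}\,(\tau_0L/\beta+H))$. By the choice of $\beta$, this is $\tilde{\mathcal O}(H+\sqrt{\kappa\tau_0(\tau_0+H)})$. ∎

For the short-message statement, use the gossip weighting in layer $J$, and the gossip or direct weighting in the other layers.

## D Proof of the lower bounds

### D.1 From hidden averages to hard functions

A *mask* is a positive semidefinite $n\times n$ matrix $\Sigma$ with $\Sigma\mathbf 1=0$ and $\Sigma_{ii}\le6$. For $S\subseteq[n]$, define
$$U_\Sigma(S)=\min\Big\{\nu^{\mathsf T}\Sigma\nu:\ \operatorname{supp}\nu\subseteq S,\ \sum_i\nu_i=1\Big\},\qquad U_\Sigma(\emptyset)=\infty.$$
Given $v\in(0,1]$, call $S$ *revealing* if $U_\Sigma(S)<v$. Supersets of revealing sets are revealing.

Write $z'\prec z$ if tick $z'$ is earlier than tick $z$ and the worker of $z$ hears from that of $z'$ in between. We assign *levels* to ticks in time order. Let $S_k(z)$ be the set of workers having a tick $z'\prec z$ of level at least $k-1$. The level of $z$ is the largest $k\ge1$ for which $S_k(z)$ is revealing, or $0$ if there is none. Levels depend only on the clocks and are nondecreasing along $\prec$.

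**Lemma D.1.** Suppose that $\Sigma$, $v$ and $t>0$ satisfy:

> **(S)** For every integer $j\ge1$, with probability at least $\frac12$, no tick in $[0,jt]$ has level above $6j$.

If $\sqrt v\,L\Delta/\epsilon\ge C$, then the conclusion of Prop. 3.8 holds with $\underline\chi=t\sqrt v$ and $\zeta^2\le CL\Delta/\sqrt v$.

*Proof.* **The instance.** Let $A=16/\sqrt v$. Write $x=(x_1,\dots,x_N)$ with blocks in $\mathbb R^{d'}$, and start at $0$. Independently for each $k$, draw $u_k\sim\mathcal N(0,\mathbf I/d')$ and an independent centered Gaussian family $(\omega_{k,i})_i$ with covariance $A^2\Sigma\otimes\mathbf I/d'$. Put $a_{k,i}=u_k+\omega_{k,i}$. Since $\Sigma\mathbf 1=0$, the $a_{k,i}$ average to $u_k$.

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$. Fix a smooth nondecreasing $\Gamma$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. With $y_0=1$ and $y_k=\langle u_k,\rho(x_k)\rangle$, define
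$$f_i(x)=\tfrac18\|x\|^2-\sum_{k=1}^N\Gamma(y_{k-1})\big(2+\langle a_{k,i},\rho(x_k)\rangle\big),\qquad f(x)=\tfrac18\|x\|^2-\sum_{k=1}^N\Gamma(y_{k-1})(2+y_k).$$

Call the instance *regular* if all $\|u_k\|\in[0.9,1.1]$ and all $\|a_{k,i}\|\le3A$. By Chebyshev's inequality, this fails with probability $\mathcal O(nN/d')$.

The first two derivatives of $\rho$ are bounded independently of the dimension, and each summand involves two adjacent blocks. So in a regular instance, every $f_i$ is $C_1A$-smooth, $\|\nabla f_i-\nabla f\|\le C_1A\sqrt N$, and $f(0)-\inf f\le4N$.

**The gradient is large if $y_N\le\frac14$.** Consider a regular instance, and let $k$ be the first index with $y_k\le\frac12$. The $k$-th block of $\nabla f$ is
$$\tfrac14x_k-b\,\rho'(x_k)u_k,\qquad b=1+\mathbf 1_{k<N}\Gamma'(y_k)(2+y_{k+1})\in[1,C].$$
Suppose it vanishes. The vector $x_k$ is an eigenvector of the invertible Jacobian $\rho'(x_k)$, with eigenvalue $(1+\|x_k\|^2)^{-3/2}$. Hence $u_k=(1+\|x_k\|^2)^{3/2}x_k/(4b)$. Then $y_k=\|u_k\|\|\rho(x_k)\|\le\frac12$ forces $\|x_k\|\le1$. This gives $\|u_k\|\le2^{3/2}/4<0.9$, a contradiction.

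The norm of the block is at least $1$ when $\|x_k\|$ exceeds an absolute constant. It depends continuously on $b$ and on the two vectors $x_k,u_k$, which lie in a plane. By compactness, it is bounded below by an absolute constant $c_0>0$.

**Queries respect the levels.** Condition on the clocks and on the randomness of the algorithm. Consider a modified run in which a tick of level $\ell$ is answered with the summands $k>\ell+1$ of $f_i$ deleted. That answer uses only $u_1,\dots,u_\ell$ and $a_{1,i},\dots,a_{\ell+1,i}$.

Let $z$ have level $\ell$, and let $k>\ell$. The query at $z$ depends on the data of block $k$ only through $(a_{k,i})_{i\in S_k(z)}$, and $S_k(z)$ is not revealing. The conditional mean of $u_k$ given these vectors has the form $\hat u=\sum_{i\in S_k(z)}\nu_ia_{k,i}$. With $\alpha=\sum_i\nu_i$,
$$\mathbb E\|u_k-\hat u\|^2=(1-\alpha)^2+A^2\nu^{\mathsf T}\Sigma\nu\ge(1-\alpha)^2+256\alpha^2\ge\tfrac{256}{257}.$$
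Thus $\hat u$ is an isotropic Gaussian with $\mathbb E\|\hat u\|^2\le1/257$, and $\mathbb P(\|\hat u\|>\frac18)=\mathcal O(1/d')$. The residual $u_k-\hat u$ is independent of the query and has covariance at most $\mathbf I/d'$. So the query has $y_k>\frac14$ with probability $\mathcal O(1/d')$.

If this happens for no $z$ and $k$, the deleted summands have zero gradient at every query. The modified run then equals the true one.

Treat the output at time $jt$ as one more tick, preceded by all the others. By (S), its level is at most $6j+1$ with probability at least $\frac12$. Take $j=\lfloor(N-2)/6\rfloor$, so that $6j+1<N$. There are $njt$ ticks in expectation, so a union bound applies for large $d'$. With probability at least $\frac14$, the instance is regular and the output has $y_N\le\frac14$. Some fixed regular instance therefore has $\mathbb P(\|\nabla f(\hat x)\|\ge c_0)\ge\frac14$.

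**Scaling.** Replace $f_i$ by $\frac{Lr^2}{C_1A}f_i(\cdot/r)$, where $r=3C_1A\sqrt\epsilon/(c_0L)$. These functions are $L$-smooth and give $\mathbb E\|\nabla f(\hat x)\|^2\ge9\epsilon/4$. The gap is at most $CAN\epsilon/L$, so we may take $N=\lfloor cL\Delta/(A\epsilon)\rfloor$. Then $jt\ge c\,t\sqrt v\,L\Delta/\epsilon$ and $\zeta^2\le CA^2N\epsilon\le CAL\Delta$. ∎

We will check (S) through the following *renewal criterion*. Suppose that stopping times $0=T_0\le T_1\le\cdots$ have i.i.d. increments, each larger than $t$ with probability at least $\frac12$. Suppose also that the maximal level grows by at most $3$ on each $[T_i,T_{i+1})$. Then (S) holds, because with probability at least $\frac12$, at least $j$ of the first $2j$ increments exceed $t$.

In all three cases below, $v\ge cn^{-4}$, so Lemma D.1 applies when $L\Delta/\epsilon\ge Cn^2$.

### D.2 Arbitrary networks

Take $\Sigma=\pi$ and $v=1/n$. Then $U_\Sigma(S)=1/|S|-1/n$, so revealing sets have more than $n/2$ workers. The first tick of level above $k$ is therefore preceded by more than $n/2$ ticks of level exactly $k$.

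With probability at least $\frac12$, there are at most $2nj$ ticks in $[0,j]$, and then all their levels are at most $4j$. So (S) holds with $t=1$, proving (a). ∎

### D.3 Vertex-transitive networks

Put $m=\lceil\log_2(2n)\rceil$, $p=1/(16em)$ and $\delta=p^2$.

**Lemma D.2.** There are a time $t\ge cD/m^C$ and at most $m$ sets $X_1,X_2,\dots$, each with at least $\delta n/2$ workers, with the following property. With probability at least $\frac12$, no worker hears from all of these sets during $[0,t]$.

*Proof.* Let $\mathsf d(i,j)$ be the expected time until $j$ hears from $i$. It is a metric, by time reversal and the strong Markov property. Let $\bar d$ be its diameter.

A rumor reaches any given worker within distance $a$ in time $2a$ with probability at least $\frac12$. By restarting and a union bound, it reaches all of them in time $2am$ with probability at least $\frac12$, and hence in expected time at most $4am$. In particular, $D\le2m\bar d$.

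For $u>0$, let $\Phi_u(F)=\mathbb E|B_{\mathsf e}(F)|$, where $\mathsf e$ is an independent exponential time of mean $u$. By transitivity, $\phi_u=\Phi_u(\{i\})$ does not depend on $i$. Set $r=\delta\bar d/(80m)$ and $t_1=\delta r/2$.

**Case 1: $\phi_{t_1}>\delta n$.** From any $i$, at least $\delta n/2$ workers are each reached within the exponential time with probability at least $\delta/2$. By repeated trials and Wald's identity, they lie within distance $2t_1/\delta=r$ of $i$.

A maximal family of disjoint $r$-balls thus has at most $2/\delta$ members, and the concentric $2r$-balls cover $[n]$. Fix a worker $o$. The values of $\mathsf d(o,\cdot)$ include $0$ and $\bar d$. They lie in at most $2/\delta$ intervals of length $4r$, one for each ball. These intervals leave a gap of length at least $\delta\bar d/4$ in $[0,\bar d]$. The gap splits the balls into two groups, whose unions $X_1,X_2$ each have at least $\delta n/2$ workers.

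Take balls on opposite sides, with centers $i,i'$ and total rate $\lambda$ between them. A rumor can fill the first ball, cross to the second, and then travel to $i'$. Hence
$$\delta\bar d/4\le\mathsf d(i,i')\le8rm+1/\lambda+2r\le\delta\bar d/8+1/\lambda.$$
Summing over at most $\delta^{-2}$ pairs, the rate between $X_1$ and $X_2$ is at most $8/(\delta^3\bar d)$. For $t=\delta^3\bar d/16$, no such edge fires with probability at least $\frac12$.

**Case 2: $\phi_{t_1}\le\delta n$.** Let $\mathcal A$ be the generator of the rumor process, and let $Y_u=\Phi_u/\phi_u$. The resolvent identity gives $\mathcal A\Phi_u(F)=(\Phi_u(F)-|F|)/u$, so $\mathcal AY_u\le Y_u/u$. Since $\Phi_u$ is monotone and subadditive, the jumps of $Y_u$ lie in $[0,1]$.

The polynomial $g(y)=y(y+1)\cdots(y+m-1)$ is convex for $y\ge0$, and $g(y+1)-g(y)=mg(y)/y$. It follows that $\mathcal Ag(Y_u)\le mg(Y_u)/u$, and so
$$\mathbb E\,Y_u(B_u(i))^m\le m!\,e^m\le(em)^m.\tag{11}$$
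Since $|F|\le\Phi_{t_1}(F)\le p^2nY_{t_1}(F)$, Markov's inequality gives $\mathbb P(|B_{t_1}(i)|>pn)\le16^{-m}\le1/(8n)$.

Let $t=t_1/\ln(8n)$. Let $\Omega$ be the set reached by a rumor with uniform origin and exponential duration of mean $t$. Then $\mathbb P(|\Omega|>pn)\le1/(4n)$. By time reversal, $\mathbb P(\Omega\cap F\ne\emptyset)=\Phi_t(F)/n$.

Build a set $X$ by adding independent copies of $\Omega$ until $|X|\ge pn$, and let $a$ be the expected number of copies. Each copy adds at least $(1-p)\phi_t$ new workers in expectation. Also $|X|\le2pn$ unless some copy has more than $pn$ workers. Thus
$$a(1-p)\phi_t\le\mathbb E|X|\le2pn+a/4.$$
As $\phi_t\ge1$, we get $a\phi_t\le4pn$. Wald's identity then gives $\mathbb P(X\cap F\ne\emptyset)\le4pY_t(F)$.

Take $m$ independent copies of $X$. By (11), a given worker hears from all of them during $[0,t]$ with probability at most $(4epm)^m=4^{-m}\le1/(2n)$. Take a union bound over workers, and fix the sets by averaging. ∎

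Let $\Sigma$ be the Gram matrix of the vectors $m^{-1/2}(\mathbf 1_{i\in X_j}-|X_j|/n)_j$, and let $v=\delta^2/(4m)$. A set $S$ that misses some $X_j$ has $U_\Sigma(S)\ge v$, by its $j$-th coordinate.

Let $T_{i+1}$ be the first time at which some worker has heard from a revealing set since $T_i$. Let $k$ be the maximal level before $T_i$. A tick of level at least $k+2$ needs a revealing set of workers with ticks of level at least $k+1$. All those ticks occur after $T_i$, so this cannot happen before $T_{i+1}$.

Lemma D.2 and the renewal criterion now give (S). Together with (a), this proves (b). ∎

### D.4 Trees

Let $o$ be a centroid, so each component of the tree minus $o$ has at most $n/2$ workers. Let $V^\circ(t)$ be the optimal risk at root $o$ with respondent set $R^\circ_t=B\cap B'$, and put $\chi^\circ=\sup_tt\sqrt{V^\circ(t)}$. This is finite, as in (5).

Using such a weighting when $W=[n]$, and zero otherwise, gives $V_o(t)\le V^\circ(t)+\min\{1,n(1+t)e^{-t}\}$. Hence $\chi_\star\le\chi^\circ+\mathcal O(\log n)$, and the hypothesis of (c) yields $\chi^\circ\ge\chi_\star/2$.

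**Choice of scale.** Choose $t$ so that $V=V^\circ(t)$ satisfies $t^2V\ge(\chi^\circ)^2/2$. Then $V^\circ(t/2)\le8V$. Exact averaging when $R^\circ_t=[n]$, restarting the rumor, and the argument of Lemma A.2(a) give, in turn,
$$V\le2\,\mathbb P(B_t(o)\ne[n])\le2\,\mathbb P(B_{t/2}(o)\ne[n])^2\le2n^4V^\circ(t/2)^2.$$
So $V\ge1/(128n^4)$. Set $v=V/4\le\frac14$.

**Choice of mask.** The risk is the maximum of $\mathbb E(\nu-\frac{\mathbf 1}n)^{\mathsf T}\Sigma_0(\nu-\frac{\mathbf 1}n)$ over positive semidefinite $\Sigma_0$ with diagonal at most $1$. Restrict $\nu$ to functions of $R^\circ_t$ with $\sum_i\nu_i=1$. This is possible because $o\in R^\circ_t$, and it can only raise the infimum.

The payoff is continuous, convex in $\nu$, and linear in $\Sigma_0$, which ranges over a compact convex set. Sion's theorem [20] therefore lets us exchange the infimum and the maximum. Since $\nu-\frac{\mathbf 1}n=\pi\nu$, we obtain $\Sigma_1=\pi\Sigma_0\pi$, with diagonal at most $4$, such that $\mathbb E\,U_{\Sigma_1}(R^\circ_t)\ge V$. As $U_{\Sigma_1}(R^\circ_t)\le4$,
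$$\mathbb P\big(U_{\Sigma_1}(R^\circ_t)\ge v\big)\ge V/8.\tag{12}$$

Partition the workers into *classes*: $\{o\}$ and the components of the tree minus $o$. Give each worker the basis vector indexed by its class, subtract the mean of these vectors, and let $\Sigma_2$ be their Gram matrix. Its diagonal is at most $2$. A set inside one class has $U_{\Sigma_2}\ge\frac14$.

Take $\Sigma=\Sigma_1+\Sigma_2$. Then $U_\Sigma\ge\max\{U_{\Sigma_1},U_{\Sigma_2}\}$, so every revealing set meets at least two classes.

**Round trips.** Let $\hat R_t$ consist of $o$ and the workers on paths from $o$ back to $o$ during $[0,t]$. Let $\alpha_i$ be the time at which $i$ first hears from $o$.

Given all the $\alpha_i$, the firings of the parent edge of $i$ after $\alpha_i$ form independent Poisson processes. Complete them with fresh firings before $\alpha_i$. This produces a copy of the edge clocks independent of $(\alpha_i)_i$, and every return toward $o$ can be made along firings of this copy. So we can couple $\hat R_t\subseteq R^\circ_t$.

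The set $\hat R_t$ contains $k_0$ independent copies of $\hat R_{t/k_0}$. Take $k_0=\lceil\log_2(8/V)\rceil=\mathcal O(\log n)$. By (12), $\hat R_{t/k_0}$ is not revealing with probability at least $(V/8)^{1/k_0}\ge\frac12$.

**Growth of levels.** Let $T_{i+1}$ be the first time at which the round trips made since $T_i$ cover a revealing set. Let $k$ be the maximal level before $T_i$.

For $j\ge k+1$, any tick of level at least $j+1$ is preceded by a tick of level at least $j$ in another class. That tick occurs after $T_i$, and the path between the two visits $o$.

Suppose a tick $z_4$ has level at least $k+4$. It is preceded, through $o$, by a tick $z_3$ of level at least $k+3$. Every worker of the revealing set $S_{k+3}(z_3)$ has a tick $z_2\prec z_3$ of level at least $k+2$. Each such $z_2$ is in turn preceded, through $o$, by a tick after $T_i$.

So all of $S_{k+3}(z_3)$ lies on round trips made between $T_i$ and $z_4$. Hence $z_4$ occurs after $T_{i+1}$.

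The renewal criterion gives (S) with time $t/k_0$. Lemma D.1 then yields $\underline\chi=t\sqrt v/k_0\ge c\chi_\star/\log(2n)$, which proves (c). ∎
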